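# On the Distributions at Which Stationary Solutions to Stochastic Mathematical Programs with Equilibrium Constraints Are Robust

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask at which distributions on a compact scenario space the Clarke stationary solutions to a stochastic mathematical program with equilibrium constraints (SMPEC) are stable under all weak perturbations, for every smooth upper-level objective. No Clarke regularity is assumed. For a continuously differentiable, strongly monotone variational inequality over a polyhedron, we give a necessary and sufficient condition. It depends only on the null sets of the distribution. Suppose next that the response is Lipschitz in the $n$ design variables and definable in an o-minimal structure. We prove that a distribution is robust whenever its singular part avoids fixed lower-dimensional sets of tuples of at most $n+1$ scenarios. This covers all distributions with a density and generic finite scenario models of every size. For a bounded density plus finitely many generic atoms, and Lipschitz objective gradients, the stationarity error in Goldstein's sense is linear in the Prokhorov distance. For affine, strongly monotone variational inequalities, a finite set of scenarios is robust if and only if all its subsets of at most $n+1$ scenarios are. The number $n+1$ cannot be lowered.

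**Keywords:** Stochastic mathematical program with equilibrium constraints, Solution stability and robustness, Clarke stationarity, Weak convergence, O-minimal structure

## 1 Introduction

The distribution in an SMPEC [2] is seldom known well. It is often a short list of scenarios, each of which is itself an estimate. Since the problem is nonconvex, the design that one computes is usually only stationary. One would like to know that stationarity survives when scenarios are moved, split, smoothed or reweighted. The mode of convergence that allows all of these changes is weak convergence.

Cromvik and Patriksson [1] posed this problem. Under an additional boundedness hypothesis on the measures, their Theorem 3.2 concludes that limits of stationary solutions are *weakly* stationary. This means that zero lies in the expected subdifferential, a set that can be much larger than the subdifferential of the expected objective. To obtain stationarity itself they assume Clarke regularity, which fails as soon as the equilibrium response produces a concave kink in the objective.

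Later work leaves this gap open. The stability theory for optimal solutions [3] does not address it, and Milz [4] treats weak convergence for smooth integrands. Results on integrals of set-valued maps [5, 6] lead to weak notions of stationarity. The closest one is due to Le [7], who proves graphical stability under weak convergence and applies it to an enlargement of the expected subdifferential. For stationarity itself, Tian and Royset show that even independent sampling can be inconsistent [8], but that it is consistent for definable integrands [9]. Their positive theorem does not extend to weak convergence, as Example 2.1 shows. Some distributions are robust and others are not, and the question is which.

We obtain the following answers on a compact scenario space.

1. For smooth, strongly monotone equilibria over a polyhedron, a distribution is robust for all objectives exactly when every limit of response Jacobians that can be produced by moving the design and the scenarios can also be produced by moving the design alone (Theorem 3.1).
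2. For definable Lipschitz responses, every distribution in *general position* is robust (Theorem 4.1). This condition involves at most $n+1$ scenarios at a time, whatever the size of the support. The theorem applies to any continuous definable integrand that is uniformly Lipschitz in the design.
3. In the same setting, at a bounded density plus finitely many generic atoms, the error is linear in the Prokhorov distance if the objective gradient is Lipschitz (Theorem 5.1).
4. For affine, strongly monotone equilibria and finitely many scenarios, the reduction to $n+1$ scenarios is an equivalence (Theorem 6.1).

Several ideas come from elsewhere. For distributions with a density, our argument is in the spirit of the uniformity classes of Billingsley and Topsøe [10]; the main difficulty here is the singular part. Lemma 4.1 extends the generic Lipschitz continuity of tame set-valued maps, due to Daniilidis and Pang [11], to families of families of sets. Hausdorff limits of definable families are studied in [12]. The polynomial perturbations in Corollary 4.1 follow the prevalence method of [13].

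Section 2 introduces the model. Sections 3–6 prove the four results in order. Section 7 treats risk objectives and multiple objectives, and Section 8 concludes.

## 2 Stochastic Mathematical Programs with Equilibrium Constraints

### 2.1 The Model

Let $U\subset\mathbb R^n$ be bounded, open and convex, let $X\subset U$ be compact, and let $\Omega\subset\mathbb R^d$ be a compact box with nonempty interior. A *response* is a continuous map $\sigma:\overline U\times\Omega\to\mathbb R^m$ that is Lipschitz in $x$, uniformly in $\omega$. An *objective* is a continuous function $f(x,y,\omega)$ whose gradient with respect to $(x,y)$ exists and is continuous in all arguments. For a Borel probability measure $Q$ on $\Omega$, we consider

$$(\mathrm{SMPEC}_Q)\qquad \min_{x\in X}\ J_Q(x):=\int_\Omega f(x,\sigma(x,\omega),\omega)\,Q(d\omega).$$

The principal example is the lower-level problem of [1].

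**Assumption A**

- (A1) $C\subset\mathbb R^m$ is a nonempty polyhedron, and $\sigma(x,\omega)$ is the solution $y$ to $-F(x,y,\omega)\in N_C(y)$.
- (A2) $F$, $\nabla_xF$ and $\nabla_yF$ are continuous on $\mathbb R^n\times\mathbb R^m\times\Omega$.
- (A3) $F(x,\cdot,\omega)$ is strongly monotone on $C$, with a modulus $c>0$ independent of $(x,\omega)$.

Under this assumption $\sigma$ is a response [15].

Let $\mathcal R$ be the Borel set of pairs $(x,\omega)\in U\times\Omega$ such that $\sigma(\cdot,\omega)$ is differentiable at $x$. On $\mathcal R$ we write $\psi(x,\omega):=\nabla_x\sigma(x,\omega)$. This Jacobian is bounded. By the theorems of Rademacher and Fubini, the set

$$U_Q:=\{x\in U\mid (x,\omega)\in\mathcal R\text{ for }Q\text{-a.e. }\omega\}$$

has full Lebesgue measure in $U$. For $h\in\mathbb R^n$ and $D\in\mathbb R^{m\times n}$, put

$$a_h(x,\omega,D):=\nabla_xf(x,\sigma(x,\omega),\omega)\cdot h+\nabla_yf(x,\sigma(x,\omega),\omega)\cdot Dh .$$

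By dominated convergence, $J_Q$ is differentiable at every $x\in U_Q$, and

$$\nabla J_Q(x)\cdot h=\int a_h(x,\omega,\psi(x,\omega))\,Q(d\omega).\tag{1}$$

We write $\partial$ for the Clarke subdifferential. Its support function is

$$J_Q^0(x;h)=\limsup_{x'\to x}\nabla J_Q(x')\cdot h,\tag{2}$$

where $x'$ may be restricted to any subset of $U_Q$ of full measure [14, Theorem 2.5.1].

### 2.2 Robust Distributions

**Definition 2.1** *A distribution $P$ is robust for the response $\sigma$ if, for every objective $f$,*

$$P_k\to P\text{ weakly},\quad x_k\to x\in U,\quad \partial J_{P_k}(x_k)\ni v_k\to v\quad\Longrightarrow\quad v\in\partial J_P(x).$$

A point $x\in X$ is *stationary* in $(\mathrm{SMPEC}_Q)$ if $0\in\partial J_Q(x)+N_X(x)$, where $N_X$ is the limiting normal cone. For smooth constraints satisfying MFCQ, this is the KKT condition used in [1]. The subdifferentials are uniformly bounded and $N_X$ has a closed graph. Hence, if $P$ is robust and $P_k\to P$ weakly, all limit points of stationary solutions to $(\mathrm{SMPEC}_{P_k})$ are stationary in $(\mathrm{SMPEC}_P)$. The same holds for approximately stationary solutions with vanishing residuals.

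**Example 2.1** Let $C=\mathbb R^2_+$ and $F=(y_1-x-\omega,\ y_2-x+\omega)$, so that $\sigma=([x+\omega]_+,[x-\omega]_+)$. Let $f=x-2y_1+2y_2$. For $P_k=\delta_{1/k}$, the function $J_{P_k}$ has slope $-1$ on $(-1/k,1/k)$ and slope $1$ outside, so $1/k$ is a strict local minimizer. For $P=\delta_0$, however, $J_P(x)=x$. The limit $0$ is not even weakly stationary.

## 3 A Characterization of Robust Distributions

**Definition 3.1** *Fix $P$ and $x\in U$. A Borel map $D:\Omega\to\mathbb R^{m\times n}$ is a perturbed limit at $x$ if there is a sequence $x_k\to x$ with the following property: for $P$-a.e. $\omega$, there are $\omega_k\to\omega$ with $(x_k,\omega_k)\in\mathcal R$ and $\psi(x_k,\omega_k)\to D(\omega)$. It is an unperturbed limit at $x$ if, for some sequence $x_k\to x$, this holds with $\omega_k=\omega$.*

The sequence of designs is the same for all scenarios. This coupling is what is lost in weak stationarity.

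We write $d_H$ for the Hausdorff distance. For a compact set $G\subset\Omega\times\mathbb R^{m\times n}$, let $G(\omega):=\{D\mid(\omega,D)\in G\}$.

**Proposition 3.1 (Sufficient Condition)** *Let $\sigma$ be any response. Let $\mathcal R'\subset\mathcal R$ be a Borel set such that $\{x\mid(x,\omega)\in\mathcal R'\}$ has full measure in $U$ for every $\omega$. Suppose that every perturbed limit obtained from pairs $(x_k,\omega_k)\in\mathcal R'$ is an unperturbed limit at the same point. Then $P$ is robust.*

**Proof.** Take $P_k,x_k,v_k$ as in Definition 2.1 and fix $h$. By (2) and Fubini's theorem, we may replace $x_k$ by a point within distance $1/k$ such that $(x_k,\omega)\in\mathcal R'$ for $P_k$-a.e. $\omega$ and $\nabla J_{P_k}(x_k)\cdot h\ge v_k\cdot h-1/k$.

Let $G_k$ be the closure of $\{(\omega,\psi(x_k,\omega))\mid(x_k,\omega)\in\mathcal R'\}$. Let $\mu_k$ be the image of $P_k$ under $\omega\mapsto(\omega,\psi(x_k,\omega))$. Along a subsequence, $G_k\to G$ in the Hausdorff distance and $\mu_k\to\mu$ weakly. The measure $\mu$ is concentrated on $G$ and has first marginal $P$. In particular, $G(\omega)\neq\emptyset$ for $P$-a.e. $\omega$.

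Choose a Borel map $D$ such that $D(\omega)$ maximizes $a_h(x,\omega,\cdot)$ over $G(\omega)$ whenever this set is nonempty. By (1),

$$v\cdot h\le\int a_h(x,\cdot,\cdot)\,d\mu\le\int a_h(x,\omega,D(\omega))\,P(d\omega).$$

Since $G_k\to G$, the map $D$ is a perturbed limit obtained from $\mathcal R'$. It is therefore the a.e. limit of $\psi(x_k',\cdot)$ for some $x'_k\to x$ in $U_P$. The last integral then equals $\lim\nabla J_P(x'_k)\cdot h$, which is at most $J_P^0(x;h)$. As $h$ is arbitrary, $v\in\partial J_P(x)$. $\square$

The converse is not automatic. The Clarke subdifferential is a convex hull, so a new Jacobian could be hidden among the old ones. For monotone equilibria this cannot happen, because all candidate derivatives in a given direction lie on an ellipsoid.

Let Assumption A hold. Write $M=\nabla_yF$ and $R=\nabla_xF$, both evaluated at $(x,\sigma(x,\omega),\omega)$. For a nonempty face $\alpha$ of $C$, let $L_\alpha$ be the linear space parallel to it. By (A3), $u\cdot Mu\ge c\|u\|^2$ on $L_C$. Hence there is a unique matrix $D_\alpha(x,\omega)$ such that

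$$D_\alpha h\in L_\alpha,\qquad MD_\alpha h+Rh\perp L_\alpha\qquad\text{for all }h,\tag{3}$$

and it is continuous on $\overline U\times\Omega$.

**Lemma 3.1** *Let Assumption A hold.*

*(a) If $(x,\omega)\in\mathcal R$, then $\psi(x,\omega)=D_\alpha(x,\omega)$ for some face $\alpha$.*

*(b) Let $u=D_\alpha h$ and $u'=D_{\alpha'}h$ at the same point $(x,\omega)$, and put $w=(M+M^T)u+Rh$. Then $w\cdot(u'-u)\le-c\|u'-u\|^2$.*

**Proof.** (a) If a solution lies in the relative interior of $\alpha$, then the value of $F$ there is orthogonal to $L_\alpha$. Given $h$, there are $t_k\downarrow0$ such that all points $\sigma(x+t_kh,\omega)$ lie in the relative interior of a single face $\alpha$. By continuity, $\sigma(x,\omega)\in\alpha$, and the value of $F$ at this solution is also orthogonal to $L_\alpha$. Taking difference quotients shows that $\psi h$ satisfies (3), so $\psi h=D_\alpha h$. Thus finitely many subspaces $\ker(\psi-D_\alpha)$ cover $\mathbb R^n$, and one of them is the whole space.

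(b) By (3), the quadratic function $q(z)=z\cdot(Mz+Rh)$ vanishes at $u$ and at $u'$. Therefore

$$0=q(u')-q(u)=w\cdot(u'-u)+(u'-u)\cdot M(u'-u).\qquad\square$$

**Theorem 3.1 (Characterization of Robustness)** *Under Assumption A, the following statements are equivalent.*

*(a) $P$ is robust.*

*(b) For every objective of the form $f=b(\omega)\cdot x+w(\omega)\cdot y$ and all finitely supported $P_k\to P$, the relations $0\in\partial J_{P_k}(x_k)$ and $x_k\to x\in U$ imply $0\in\partial J_P(x)$.*

*(c) At every $x\in U$, every perturbed limit is an unperturbed limit.*

**Proof.** Proposition 3.1 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. Suppose that $D$ is a perturbed limit at $x$, along $x_k\to x$, and is not an unperturbed limit. We construct a counterexample to (b).

*Step 1: separation.* By Lemma 3.1(a), for $P$-a.e. $\omega$ the matrix $D(\omega)$ is one of the $D_\alpha(x,\omega)$. For fixed $\omega$, Lebesgue-almost every $h$ has distinct images under the distinct matrices $D_\alpha(x,\omega)$. By Fubini's theorem, we can fix an $h$ that has this property for $P$-a.e. $\omega$.

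Put $u(\omega)=D(\omega)h$ and $w_0(\omega)=(M+M^T)u(\omega)+Rh$, with $M$ and $R$ taken at $(x,\omega)$. Lemma 3.1 and the uniform continuity of the $D_\alpha$ give, as $x'\to x$ in $U_P$,

$$\int w_0\cdot(\psi(x',\cdot)h-u)\,dP\le-c\int\|\psi(x',\cdot)h-u\|^2\,dP+o(1).$$

The integral on the right is bounded away from zero for $x'$ near $x$. Otherwise $\psi(x'_k,\cdot)h\to u$ a.e. for some $x'_k\to x$. Every cluster point of $\psi(x'_k,\omega)$ is one of the $D_\alpha(x,\omega)$, so the choice of $h$ would force $\psi(x'_k,\cdot)\to D$ a.e., contrary to our assumption.

Choose distinct points $\omega^0,\dots,\omega^n\in\Omega$ that are not atoms of $P$. Approximate $w_0$ in $L^1(P)$ by a continuous function $w$ that vanishes at these points. Since $\psi$ is bounded, a sufficiently close approximation satisfies

$$\limsup_{U_P\ni x'\to x}\int w\cdot(\psi(x',\cdot)h-u)\,dP<0.\tag{4}$$

*Step 2: the objective.* Let $e_1,\dots,e_n$ be the unit vectors and $e_0=-\sum_{i\ge1}e_i$. Choose a continuous $b:\Omega\to\mathbb R^n$ with

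$$b(\omega^i)=e_i\quad(0\le i\le n),\qquad\int b\,dP=-\int D^Tw\,dP.$$

This is possible because the $\omega^i$ carry no mass. For $f=b\cdot x+w\cdot y$, formulas (1), (2) and (4) give $J_P^0(x;h)<0$. Hence $0\notin\partial J_P(x)$.

*Step 3: the measures.* Enumerate a countable dense subset of the graph of $\psi(x_k,\cdot)$. Let $T_k(\omega)$ be the scenario coordinate of the first point whose distance to $(\omega,D(\omega))$ is within $1/k$ of the infimum. Then $T_k$ is Borel, and for $P$-a.e. $\omega$ we have $T_k(\omega)\to\omega$ and $\psi(x_k,T_k(\omega))\to D(\omega)$.

The images $Q_k$ of $P$ under $T_k$ converge weakly to $P$. Moreover, $x_k\in U_{Q_k}$ and

$$v_k:=\nabla J_{Q_k}(x_k)\to\int(b+D^Tw)\,dP=0.$$

Each $Q_k$ has countable support, and a sufficiently fine finite truncation, renormalized, preserves these properties.

Write $-v_k=\sum_i\lambda_{ki}e_i$ with $0\le\lambda_{ki}\to0$, and let $P_k$ be the normalization of $Q_k+\sum_i\lambda_{ki}\delta_{\omega^i}$. The integrand at $\omega^i$ is the linear function $e_i\cdot x$. Thus $\nabla J_{P_k}(x_k)=0$ and $P_k\to P$, which contradicts (b). $\square$

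**Corollary 3.1 (Only Null Sets Matter)** *Let Assumption A hold. If $P$ is robust and $Q\ll P$, then $Q$ is robust.*

**Proof.** We apply Proposition 3.1 to $Q$ with $\mathcal R'=\mathcal R\cap(U_P\times\Omega)$. Let $D$ be a perturbed limit for $Q$ along $x_k\in U_P$. Along a subsequence, the closed graphs of $\psi(x_k,\cdot)$ converge to a set $G$, and $G(\omega)\ne\emptyset$ for $P$-a.e. $\omega$. After a change on a $Q$-null set, $D$ is a Borel selection of $G$, and so a perturbed limit for $P$. By Theorem 3.1 it is an unperturbed limit for $P$, and hence for $Q$. $\square$

In particular, robustness of a finite scenario model depends on where the scenarios are, and not on their positive probabilities.

**Example 3.1** Clarke stationarity cannot be replaced by limiting stationarity. Let $\sigma=[x-\omega]_+$, for which $P=\delta_0$ is robust by Theorem 3.1, and let $f=x^2+x-2y$. For $P_k=\frac12(\delta_{-1/k}+\delta_{1/k})$, we have $J_{P_k}(x)=x^2-1/k$ near $0$, so $0$ is a strict local minimizer. The limit $J_P(x)=x^2-|x|$ has limiting subdifferential $\{-1,1\}$ at $0$.

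**Example 3.2** Smooth data and a smooth density do not imply robustness. Let $P$ be uniform on $\Omega=[0,1]$. Let $g\ge0$ be a $C^\infty$ function whose zero set $\Theta$ is nowhere dense and has positive measure, and let $\sigma=[x-g(\omega)]_+$. Every unperturbed limit at $x=0$ is a.e. constant on $\Theta$. If $x_k\downarrow0$ fast enough, however, each point of $\Theta$ is within $1/k$ of a point where $g>x_k$. Hence the indicator of any Borel subset of $\Theta$ is a perturbed limit, and $P$ is not robust.

## 4 Robustness of Distributions in General Position

The following assumption excludes the behavior in Example 3.2.

**Assumption B** The set $U$ and the response $\sigma$ are definable in an o-minimal expansion of the real field.

If $U$ is a ball and Assumption A holds with $F$ semialgebraic or real analytic, then Assumption B holds. Assumption A is not needed in this section unless it is stated. In particular, the choice $m=1$, $f=y$ covers every continuous definable integrand that is uniformly Lipschitz in $x$. The objective $f$ need not be definable.

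We use the following standard facts [16, 17].

- A definable subset of $\mathbb R^k$ is Lebesgue null exactly when its dimension is less than $k$. Closure preserves dimension, boundaries have dimension less than $k$, and projections do not increase dimension. The dimension of a set is at most that of a projection plus the largest dimension of a fiber.
- A definable function is $C^1$ outside a closed definable set of lower dimension.
- A definable family of nonempty sets has a definable selection.
- The members of a definable family of univariate functions are piecewise continuous and monotone, with a uniform bound on the number of pieces.
- In a definable family of subsets of $\Omega$ of dimension at most $d-1$, the $(d-1)$-dimensional Hausdorff measures are uniformly bounded. This follows from the Cauchy–Crofton formula [18].

### 4.1 Two Geometric Lemmas

Let $A$ be a definable set with a bounded definable pseudometric $\rho$. We say that $(A,\rho)$ has *property* (L) if the following holds. For every open box $V\subset\mathbb R^k$, every definable $\lambda:V\times(0,1)\to A$ and every $e\in\mathbb R^k$,

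$$\rho\big(\lambda(z,s),\lambda(z+se,s)\big)=O(s)\quad\text{as }s\downarrow0,\quad\text{for a.e. }z\in V.$$

This property passes to definable subsets and to finite products.

**Lemma 4.1**

*(a) Bounded definable subsets of Euclidean spaces have property (L).*

*(b) Let $(A,\rho)$ have property (L), and let $(S_b)_{b\in B}$ be a definable family of nonempty subsets of $A$. Then $B$, with the Hausdorff pseudometric $d_H(S_b,S_{b'})$, has property (L).*

*(c) Let $(A,\rho)$ have property (L), and let $V\subset\mathbb R^k$ be open and definable. Every definable map $\lambda:V\to A$ is locally Lipschitz on an open definable subset of $V$ of full measure.*

**Proof.** (a) It suffices to treat a bounded real-valued $\lambda$. The total variation of $\lambda(\cdot,s)$ on lines parallel to $e$ is bounded, uniformly in the line and in $s$. Hence

$$\int_{V\cap(V-se)}|\lambda(z+se,s)-\lambda(z,s)|\,dz=O(s).$$

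By Fatou's lemma, the integrand divided by $s$ has a finite lower limit for a.e. $z$. A definable function of $s$ is monotone near $0$, so this lower limit is a limit.

(b) Write $S(z,s)=S_{\lambda(z,s)}$. Select definably a point $\gamma(z,s)\in S(z,s)$ whose distance to $S(z+se,s)$ is within $s$ of the supremum. Since $\gamma(z+se,s)\in S(z+se,s)$, that supremum is at most

$$s+\rho\big(\gamma(z,s),\gamma(z+se,s)\big).$$

Similarly, select $\gamma'(z,s)\in S(z+se,s)$ whose distance to $S(z,s)$ is within $s$ of the supremum. Since $\gamma'(z-se,s)\in S(z,s)$, this second supremum is at most

$$s+\rho\big(\gamma'(z,s),\gamma'(z-se,s)\big).$$

Where $z+se\notin V$, the selections are taken to be arbitrary definable elements of $S(z,s)$. By property (L) for the directions $e$ and $-e$, both bounds are $O(s)$ for a.e. $z$.

(c) Let $e$ range over the coordinate vectors and their negatives. The definable functions

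$$z\mapsto\limsup_{s\downarrow0}\rho(\lambda(z),\lambda(z+se))/s$$

are finite a.e. They are therefore finite and continuous on an open definable set of full measure. On a small box in that set they are bounded by some $K$. Along any coordinate segment in the box, the distance from $\lambda$ to its initial value has all Dini derivatives in $[-K,K]$, and is thus $K$-Lipschitz. Any two points of the box are joined by at most $k$ such segments. $\square$

Let $\mathcal R^1\subset\mathcal R$ be the definable set of pairs $(x,\omega)$ such that $\sigma(\cdot,\omega)$ is $C^1$ near $x$. For each $\omega$, the corresponding set of designs is open and has full measure. Write $\mathcal R^1_x=\{\omega\mid(x,\omega)\in\mathcal R^1\}$, and define

$$\Gamma(x):=\operatorname{cl}\{(\omega,\psi(x,\omega))\mid\omega\in\mathcal R^1_x\},$$

$$\operatorname{osc}_\delta(x,\omega):=\operatorname{diam}\{\psi(x,\omega')\mid\omega'\in\mathcal R^1_x,\ \|\omega'-\omega\|<\delta\},$$

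where the empty set has diameter zero.

**Lemma 4.2** *Let Assumption B hold.*

*(a) There is a $K$ such that $\int_\Omega\operatorname{osc}_\delta(x,\omega)\,d\omega\le K\delta$ for all $x\in U$ and $\delta>0$.*

*(b) Let $Y$ be the set of tuples $(\omega_0,\dots,\omega_n)\in\Omega^{n+1}$ for which there is an $\varepsilon>0$ with the following property: for every $\delta>0$, some $x\in U$ satisfies $\operatorname{osc}_\delta(x,\omega_i)>\varepsilon$ for all $i$. Then $Y$ is definable and $\dim Y<(n+1)d$.*

**Proof.** Let $H(x,s)$ be the union, over the entries $g$ of $\psi$, of the boundaries relative to $\Omega$ of the sets $\{\omega\in\mathcal R^1_x\mid g(x,\omega)>s\}$. These sets form a definable family, and each has dimension at most $d-1$. If an entry takes values on both sides of $s$ in a ball, then the ball meets $H(x,s)$, because $\Omega$ is convex.

(a) Let $L$ bound the entries of $\psi$. Then $\operatorname{osc}_\delta(x,\omega)$ is at most a constant times the measure of

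$$\{s\in[-L,L]\mid\operatorname{dist}(\omega,H(x,s))<\delta\}.$$

The level sets of $\operatorname{dist}(\cdot,H(x,s))$ in $\Omega$ form a definable family of sets of dimension at most $d-1$. By the coarea formula, the $\delta$-neighborhood of $H(x,s)$ in $\Omega$ has volume $O(\delta)$, uniformly in $(x,s)$. Integration over $s$ gives the claim.

(b) The defining condition is of first order, so $Y$ is definable. For a tuple in $Y$, take $\delta_k\downarrow0$ and corresponding designs $x_k$. Pass to a subsequence such that, for each $i$, a fixed entry of $\psi(x_k,\cdot)$ has two different limits along two sequences tending to $\omega_i$. If $s_i$ is a rational number strictly between these limits, then $\operatorname{dist}(\omega_i,H(x_k,s_i))\to0$. The tuple thus lies in the closure of

$$\bigcup_{x\in U}H(x,s_0)\times\dots\times H(x,s_n).$$

This definable set has dimension at most $n+(n+1)(d-1)=(n+1)d-1$. There are countably many choices of the $s_i$, so $Y$ is null. $\square$

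### 4.2 General Position

By Fubini's theorem and Lemma 4.1, there is an open definable set $U^\circ\subset U$ of full measure on which $\mathcal R^1_x$ is dense in $\Omega$ and $\Gamma$ is locally Lipschitz in the Hausdorff distance. For $j\ge1$, define the nonempty sets

$$\Lambda_j(\omega_1,\dots,\omega_j):=\{(x,\psi(x,\omega_1),\dots,\psi(x,\omega_j))\mid x\in U^\circ,\ \omega_1,\dots,\omega_j\in\mathcal R^1_x\}.$$

We measure the distance between $(x,D_1,\dots,D_j)$ and $(x',D'_1,\dots,D'_j)$ by

$$\|x-x'\|+d_H(\Gamma(x),\Gamma(x'))+\sum_i\|D_i-D_i'\|.\tag{5}$$

The middle term is essential. It allows us to adjust the design for a few scenarios without disturbing the others.

By Lemma 4.1(a) and (b), the metric (5) has property (L). Applying (b) once more, and then (c), we obtain a closed definable null set $Z_j\subset\Omega^j$ outside which $\Lambda_j$ is locally Lipschitz in the Hausdorff distance induced by (5). We include the boundary of $\Omega^j$ in $Z_j$. We also enlarge $Z_{n+1}$ by the closure of the set $Y$ from Lemma 4.2. The sets $Z_j$ depend only on $\sigma$.

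**Definition 4.1** *A finite measure $\nu$ on $\Omega$ is in general position if, for $j=1,\dots,n+1$, the tuples in $Z_j$ with pairwise distinct entries form a $\nu^{\otimes j}$-null set.*

**Theorem 4.1 (Robustness in General Position)** *Let Assumption B hold. If the singular part of $P$ with respect to Lebesgue measure is in general position, then $P$ is robust.*

**Proof.** We apply Proposition 3.1 with $\mathcal R'=\mathcal R^1\cap(U^\circ\times\Omega)$. Let $D$ be a perturbed limit at $x$ obtained from $\mathcal R'$ along $x_k\to x$. After passing to a subsequence, $\Gamma(x_k)\to G$, and $D(\omega)\in G(\omega)$ for $P$-a.e. $\omega$. Consider the Borel set

$$E(G):=\{\omega\mid\operatorname{diam}G(\omega)>0\}.$$

*Step 1: on $E(G)$, the measure $P$ is carried by at most $n$ points.* If $\operatorname{diam}G(\omega)>\varepsilon$, then for each $\delta>0$ we have $\operatorname{osc}_\delta(x_k,\omega)>\varepsilon$ for all large $k$. By Lemma 4.2(a) and Fatou's lemma, the set of such $\omega$ has volume at most $K\delta/\varepsilon$ for every $\delta$. So $E(G)$ is Lebesgue null, and only the singular part of $P$ can charge it. The same observation gives $E(G)^{n+1}\subset Y\subset Z_{n+1}$.

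If the restriction of $P$ to $E(G)$ were not carried by $n$ points, then $E(G)$ would contain $n+1$ disjoint Borel sets of positive mass. Their product would violate general position.

Let $\omega_1,\dots,\omega_j$, with $0\le j\le n$, be the atoms of $P$ in $E(G)$. If $j\geq1$, general position gives $(\omega_1,\dots,\omega_j)\notin Z_j$.

*Step 2: transferring the perturbation to the design.* Each $\omega_i$ has positive mass. Hence there are $\omega_{ik}\to\omega_i$ in $\mathcal R^1_{x_k}$ with $\psi(x_k,\omega_{ik})\to D(\omega_i)$. The continuity of $\Lambda_j$ at $(\omega_1,\dots,\omega_j)$ provides points $x_k'\in U^\circ$, with all $\omega_i\in\mathcal R^1_{x'_k}$, such that

$$x'_k\to x,\qquad\Gamma(x'_k)\to G,\qquad\psi(x'_k,\omega_i)\to D(\omega_i)\quad(1\le i\le j).\tag{6}$$

If $j=0$, take $x'_k=x_k$. The maps $\Gamma$ and $\psi(\cdot,\omega_i)$ are continuous near $x'_k$. We may therefore move $x'_k$ slightly, preserving (6), so that $P(\mathcal R^1_{x'_k})=1$.

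For $P$-a.e. $\omega\notin E(G)$, all cluster points of $\psi(x'_k,\omega)$ lie in $G(\omega)=\{D(\omega)\}$. Together with (6), this shows that $\psi(x'_k,\cdot)\to D$ a.e. Thus $D$ is an unperturbed limit. $\square$

**Corollary 4.1 (Almost All Distributions Are Robust)** *Let Assumption B hold.*

*(a) Every distribution with a density is robust.*

*(b) For every $N$, there is a closed definable null set in $\Omega^N$ with the following property. If $(\omega_1,\dots,\omega_N)$ lies outside it, then every distribution $P_c+\sum_ip_i\delta_{\omega_i}$ is robust, for all weights $p_i\ge0$ and all absolutely continuous $P_c$. In particular, the empirical measure of an independent sample from a density is almost surely robust.*

*(c) Let $P$ be any distribution supported in the interior of $\Omega$. For almost every polynomial map $T:\mathbb R^d\to\mathbb R^d$ of degree at most $n$ with sufficiently small coefficients, the image of $P$ under $\mathrm{id}+T$ is robust.*

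**Proof.** Part (a) is immediate. For (b), take the union of the preimages of $Z_1,\dots,Z_{n+1}$ under all projections onto distinct coordinates.

For (c), fix distinct points $\omega_1,\dots,\omega_j$ with $j\le n+1$. By polynomial interpolation, the affine map $T\mapsto(\omega_i+T(\omega_i))_{i\le j}$ is onto $(\mathbb R^d)^j$. Its value therefore lies outside $Z_j$ for almost every $T$. Distinct images have distinct preimages, so Fubini's theorem shows that the image of $P$ is in general position for almost every $T$. $\square$

For distributions without atoms, the proof also gives an explicit form of Theorem 3.1.

**Proposition 4.1 (Atomless Distributions)** *Let Assumptions A and B hold, and let $P$ be atomless. Then $P$ is robust if and only if $P(E(G))=0$ for every Hausdorff limit $G$ of $\Gamma(x_k)$, where $U^\circ\ni x_k\to x\in U$.*

**Proof.** Sufficiency is the case $j=0$ of Step 2 above. Conversely, let $P(E(G))>0$. The lexicographically smallest and largest selections of $G$ then differ by at least some $\varepsilon>0$ on a set of positive mass. Any map that agrees with one selection on a Borel set and with the other elsewhere is a perturbed limit. Since $P$ is atomless, these maps do not form a totally bounded subset of $L^1(P)$.

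On the other hand, extend $\psi$ by zero outside $\mathcal R$. For each entry, the definable family $\{\psi(x,\cdot)\mid x\in U\}$ is a bounded VC-subgraph class [19], and so is totally bounded in $L^1(P)$ [20, Theorem 2.6.7]. All unperturbed limits lie in its closure. By Theorem 3.1, $P$ is not robust. $\square$

## 5 A Linear Stability Estimate

Let $\pi(P,Q)$ be the Prokhorov distance, which metrizes weak convergence. The Goldstein subdifferential [21] is

$$\partial_rJ_P(x):=\operatorname{cl\,conv}\bigcup\{\partial J_P(x')\mid x'\in U,\ \|x'-x\|\le r\}.$$

We write $\mathbb B$ for the closed unit ball.

**Theorem 5.1 (Linear Stability)** *Let Assumption B hold, and suppose that $(x,\omega)\mapsto\nabla_{(x,y)}f(x,\sigma(x,\omega),\omega)$ is Lipschitz. Let $P=P_c+\sum_{i=1}^Np_i\delta_{\omega_i}$, where $P_c$ has a bounded density and either $N=0$ or $(\omega_1,\dots,\omega_N)\notin Z_N$. Then there is a $K$ such that, for every distribution $Q$ and every $x\in U$,*

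$$\partial J_Q(x)\subset\partial_{K\pi(P,Q)}J_P(x)+K\pi(P,Q)\,\mathbb B.$$

**Proof.** Constants below are independent of $Q$, $x$ and the unit vector $h$. The case $Q=P$ is trivial. Since all subdifferentials are uniformly bounded, we may assume that $\delta:=2\pi(P,Q)>0$ is small. By Strassen's theorem [22], there are random scenarios $\omega\sim P$ and $\omega'\sim Q$ such that $\|\omega-\omega'\|>\delta$ has probability at most $\delta$.

Fix $x\in U^\circ$ with $Q(\mathcal R^1_x)=1$. For each $i$, choose $\omega'_i\in\mathcal R^1_x$ within distance $\delta$ of $\omega_i$ that maximizes $a_h(x,\cdot,\psi(x,\cdot))$ over all such points, up to an error $\delta$. The map $\Lambda_N$ is Lipschitz near $(\omega_1,\dots,\omega_N)$. Hence, for a constant $K_1>1$, there is an $x'\in U^\circ$ with all $\omega_i\in\mathcal R^1_{x'}$ and

$$\|x'-x\|+d_H(\Gamma(x'),\Gamma(x))+\sum_i\|\psi(x',\omega_i)-\psi(x,\omega_i')\|<K_1\delta.\tag{7}$$

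If $N=0$, take $x'=x$. As before, a small displacement of $x'$ preserves (7) and ensures that $P(\mathcal R^1_{x'})=1$.

Consider the event $\|\omega-\omega'\|\le\delta$. If $\omega=\omega_i$, then (7) and the choice of $\omega_i'$ give

$$a_h(x,\omega',\psi(x,\omega'))\le a_h(x',\omega,\psi(x',\omega))+K_2\delta.$$

If $\omega$ is not one of the $\omega_i$, then (7) provides $\tilde\omega\in\mathcal R^1_x$ with $\|\tilde\omega-\omega\|<K_1\delta$ and $\|\psi(x,\tilde\omega)-\psi(x',\omega)\|<K_1\delta$. Therefore

$$a_h(x,\omega',\psi(x,\omega'))\le a_h(x',\omega,\psi(x',\omega))+K_2\big(\delta+\operatorname{osc}_{K_1\delta}(x,\omega)\big).$$

Take expectations. The oscillation term contributes $O(\delta)$, by Lemma 4.2(a) and the bound on the density. The event $\|\omega-\omega'\|>\delta$ also contributes $O(\delta)$. By (1),

$$\nabla J_Q(x)\cdot h\le\nabla J_P(x')\cdot h+K_3\delta,\qquad\|x'-x\|<K_1\delta.$$

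The admissible points $x$ have full measure. It follows from (2) that, at every $x\in U$,

$$J^0_Q(x;h)\le\sup\{J^0_P(x';h)\mid x'\in U,\ \|x'-x\|\le2K_1\delta\}+K_3\delta.$$

This inequality between support functions is the asserted inclusion. $\square$

The linear order is optimal. Take $\sigma=[x-\omega]_+$ and $f=2y-x$, and move a single scenario a distance $\delta$. The stationary point moves by $\delta$, and the original objective has slope of absolute value one on the interval between the two positions.

## 6 Affine Equilibrium Constraints

By Corollary 3.1, under Assumption A we may call a finite set $S\subset\Omega$ *robust* if one, and hence every, distribution with support $S$ is robust. The next theorem needs neither definability nor genericity.

**Theorem 6.1 (Reduction to $n+1$ Scenarios)** *Let Assumption A hold, with $F$ affine in $(x,y)$ for every $\omega$. A finite set $S$ is robust if and only if every nonempty subset of at most $n+1$ scenarios is robust.*

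**Proof.** Necessity follows from Corollary 3.1. For sufficiency, let $S=\{\omega_1,\dots,\omega_N\}$, and let $(D_1,\dots,D_N)$ be a perturbed limit at $x$. Define $\ell_i(x'):=\sigma(x,\omega_i)+D_i(x'-x)$ and

$$O_i:=\operatorname{int}\{x'\in\mathbb R^n\mid\sigma(x',\omega_i)=\ell_i(x')\}.$$

First, $O_i$ is convex. Write $C=\{y\mid c_l\cdot y\le\beta_l,\ l=1,\dots,p\}$, and let $I$ be the set of indices with $c_l\cdot\ell_i\equiv\beta_l$. On the polyhedron

$$W_i:=\{x'\mid\ell_i(x')\in C,\ -F(x',\ell_i(x'),\omega_i)\in\operatorname{cone}\{c_l\mid l\in I\}\}$$

the function $\ell_i$ solves the variational inequality, so $\operatorname{int}W_i\subset O_i$. At all points of $O_i$ outside finitely many hyperplanes, the active set is exactly $I$, and so these points lie in $W_i$. Hence $O_i=\operatorname{int}W_i$.

Next, each $\sigma(\cdot,\omega_i)$ is piecewise affine [15]. It is therefore affine near every point of differentiability, its Jacobian takes finitely many values, and $u\mapsto\sigma(x+u,\omega_i)-\sigma(x,\omega_i)$ is positively homogeneous for small $u$. Consequently, if $x'$ is close to $x$ and $\psi(x',\omega_i)=D_i$, then $x'\in O_i$.

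By Theorem 3.1, the restriction of $(D_i)$ to any subset of at most $n+1$ scenarios is an unperturbed limit. The corresponding sets $O_i$ thus have common points arbitrarily close to $x$. By Helly's theorem, all the $O_i$ have a common point $z$. Since $x$ lies in the closure of each convex set $O_i$, the points $x+t(z-x)$, $0<t\le1$, lie in every $O_i$. At these points the Jacobians are $D_1,\dots,D_N$. So $(D_i)$ is an unperturbed limit, and Theorem 3.1 applies. $\square$

**Example 6.1 (The Number $n+1$ Is Optimal)** Let $\omega=(b,t)\in\mathbb R^n\times\mathbb R$, $C=\mathbb R_+$ and $F=y-b\cdot x+t$, so that $\sigma=[b\cdot x-t]_+$. Let $b_0,\dots,b_n$ be the vertices of a simplex with the origin in its interior, and let $\bar x\in U$. Put $\omega_i=(b_i,b_i\cdot\bar x)$, and take $\Omega$ to contain these points in its interior.

Any $n$ of the vectors $b_i$ are linearly independent. For a proper subset of the scenarios, every choice of sides of the kinks through a given design is therefore realized by nearby designs. By Theorem 3.1, every proper subset is robust.

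For the full set, $D_i=b_i^T$, $0\le i\le n$, is a perturbed limit at $\bar x$, obtained by lowering all the values of $t$. It is not an unperturbed limit, because no $x'$ satisfies $b_i\cdot(x'-\bar x)>0$ for all $i$. Thus $n+1$ cannot be lowered in Theorem 6.1.

Furthermore, the map from $(b_0,\dots,b_n,\bar x)$ to any $j\le n$ of the scenarios is a submersion. The parameters can therefore be chosen so that all proper subtuples avoid any prescribed null sets. Hence $n+1$ cannot be lowered in Theorem 4.1 either, however the null sets $Z_j$ are chosen.

## 7 Risk Objectives and Multiple Objectives

The two extensions of the SMPEC studied in [1] inherit these results.

**Corollary 7.1 (Multiple Objectives)** *Let $P$ be robust and $P_k\to P$ weakly. Let $J^1_Q,\dots,J^q_Q$ correspond to $q$ objectives. Suppose that $x_k\in X$ satisfies*

$$0\in\sum_{i=1}^q\lambda_{ki}\,\partial J^i_{P_k}(x_k)+N_X(x_k)$$

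*for some $\lambda_k$ in the unit simplex. Then every limit point of $\{x_k\}$ satisfies the same condition for $P$, with some $\lambda$ in the unit simplex.*

**Proof.** Pass to a subsequence along which the designs, the weights and the subgradients converge. Apply Definition 2.1 to each objective, and use the closedness of the graph of $N_X$. $\square$

For $0<\beta<1$, the conditional value-at-risk is minimized by minimizing

$$G_Q(x,\gamma):=\gamma+\frac1{1-\beta}\int[f(x,\sigma(x,\omega),\omega)-\gamma]_+\,Q(d\omega)$$

over $X\times\mathbb R$ [23].

**Corollary 7.2 (Conditional Value-at-Risk)** *Let Assumption B hold, and let $f$ be definable in the same structure. There are closed definable null sets $\widetilde Z_j\subset\Omega^j$, $1\le j\le n+2$, independent of $\beta$, with the following property. If the singular part of $P$ is in general position with respect to these sets and $P_k\to P$ weakly, then every limit point of stationary solutions for $G_{P_k}$ on $X\times\mathbb R$ is stationary for $G_P$.*

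**Proof.** At a stationary solution, $\gamma$ lies between the minimum and the maximum of the loss over $\overline U\times\Omega$, since otherwise the derivative in $\gamma$ is nonzero. Restrict $\gamma$ to a bounded open interval containing these values. Then $[f(x,\sigma(x,\omega),\omega)-\gamma]_+$ is a definable response in the $n+1$ design variables $(x,\gamma)$, and it does not depend on $\beta$. Apply Theorem 4.1 with the objective $\gamma+y/(1-\beta)$. $\square$

## 8 Summary, Conclusions and Future Research

For smooth, strongly monotone equilibria over polyhedra, we have characterized the distributions at which Clarke stationary solutions are robust for all objectives. For definable responses, robustness can fail only if the singular part of the distribution charges a lower-dimensional set of tuples of at most $n+1$ scenarios. The robustness sought in [1] therefore holds in this setting without Clarke regularity, for stationarity itself, and for generic finite scenario models as well as for densities.

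Three limitations remain. General position is sufficient but not necessary, and we have proved the exact reduction to $n+1$ scenarios only for affine equilibria and finite supports. The constant in Theorem 5.1 is not explicit, and it would be useful to know how it grows with the number of scenarios. Finally, all results concern Lipschitz responses, so they do not cover lower-level problems whose multiple equilibria make the objective discontinuous.

## References

[1] Cromvik, C., Patriksson, M.: On the robustness of global optima and stationary solutions to stochastic mathematical programs with equilibrium constraints, part 1: Theory. J. Optim. Theory Appl. **144**, 461–478 (2010)

[2] Patriksson, M., Wynter, L.: Stochastic mathematical programs with equilibrium constraints. Oper. Res. Lett. **25**, 159–167 (1999)

[3] Römisch, W.: Stability of stochastic programming problems. In: Stochastic Programming, Handbooks Oper. Res. Management Sci., vol. 10, pp. 483–554. Elsevier, Amsterdam (2003)

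[4] Milz, J.: Consistency of sample-based stationary points for infinite-dimensional stochastic optimization. arXiv:2306.17032 (2023)

[5] Shapiro, A., Xu, H.: Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. J. Math. Anal. Appl. **325**, 1390–1399 (2007)

[6] Liu, Y., Römisch, W., Xu, H.: Quantitative stability analysis of stochastic generalized equations. SIAM J. Optim. **24**, 467–497 (2014)

[7] Le, T.: Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035 (2026)

[8] Tian, L., Royset, J.O.: Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568 (2025)

[9] Tian, L., Royset, J.O.: Lipschitzian SLLNs for random functions. arXiv:2607.20411 (2026)

[10] Billingsley, P., Topsøe, F.: Uniformity in weak convergence. Z. Wahrsch. Verw. Gebiete **7**, 1–16 (1967)

[11] Daniilidis, A., Pang, C.H.J.: Continuity and differentiability of set-valued maps revisited in the light of tame geometry. J. Lond. Math. Soc. **83**, 637–658 (2011)

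[12] Lion, J.-M., Speissegger, P.: A geometric proof of the definability of Hausdorff limits. Selecta Math. **10**, 377–390 (2004)

[13] Sauer, T., Yorke, J.A., Casdagli, M.: Embedology. J. Stat. Phys. **65**, 579–616 (1991)

[14] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[15] Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

[16] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

[17] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)

[18] Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)

[19] Laskowski, M.C.: Vapnik–Chervonenkis classes of definable sets. J. Lond. Math. Soc. **45**, 377–384 (1992)

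[20] van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)

[21] Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)

[22] Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. **36**, 423–439 (1965)

[23] Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. J. Risk **2**, 21–41 (2000)
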